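# How Many Coins Does It Take for Markets to Favor Bayesian Forecasts over Maximum Likelihood?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dynamically complete market, agents with a common discount factor forecast $K$ independent coins after seeing each flipped $S$ times. Coin types lie in an arbitrary compact set of strictly positive distributions. This paper gives a necessary and sufficient condition for some Bayesian agent to make a Maximum Likelihood agent vanish, uniformly over the types. For two-sided coins, the critical number of coins is determined up to constant factors for every such set. It is of order $S^2$ for an interval, $S$ for the middle-thirds Cantor set, and exponential in $S$ for two symmetric types.

## 1. Introduction

A forecasting method affects prices only while its users hold wealth. Sandroni (2001, proposition 4 and corollary 4) shows that Maximum Likelihood can lose this influence after one round of trade. In his economy there are $K$ coins, each with probability of heads $0.5+x$ or $0.5-x$, and each is observed $S$ times before markets open. As $K$ grows with $S$ fixed, a Maximum Likelihood agent vanishes in the presence of a Bayesian with a uniform prior, whatever the types of the coins.

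His proof relies on the symmetry between the two types. He asks whether the result holds for a continuum of types, and he expects it to hold for coins with more than two sides. A further question arises because Maximum Likelihood improves with the sample. If $S$ is also large, how many coins does the market need to tell the two methods apart?

I allow any finite number of sides and any compact set of strictly positive types, and I let $S$ vary with $K$. The first result concerns any agent who forecasts the first period coin by coin. Measure the distance from each of his forecasting rules to the Bayesian rules, and add these distances over the coins. If the sum diverges, there is a Bayesian in whose presence he vanishes for all types and never recovers. If it stays bounded, then for some types he retains wealth with probability bounded away from zero, whoever his rivals are. Maximum Likelihood is always at a positive distance when there are at least two types. So both of Sandroni's questions have affirmative answers, for a suitable prior.

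The main result computes this distance, up to constants, for two-sided coins and every compact set of types in $(0,1)$. It yields a critical number $K^*$: a Maximum Likelihood agent can be made to vanish for all types if and only if $K/K^*\to\infty$. The number $K^*$ depends on the gaps in the set of types, and it is not monotone in that set. The following three sets are nested.

| Set of types | Order of $K^*$ |
|---|---|
| $\{1/4,3/4\}$ | $\sqrt S\,(4/3)^{S/2}$ |
| middle-thirds Cantor set in $[1/4,3/4]$ | $S$ |
| $[1/4,3/4]$ | $S^2$ |

Other Cantor sets give every exponent between one and two.

The closest statistical result is Komaki (2011, theorem 1). He shows that, in submodels of a multinomial model, any forecast is weakly dominated in expected logarithmic loss by a limit of Bayesian forecasts. His argument, with the law of large numbers, offers another route to the case of fixed $S$ (corollary 2). It does not give the size of the improvement. Nor does it control the fluctuations of the likelihood ratio, which matter when $S$ grows. For the inadmissibility of estimators that reach the boundary of a restricted parameter space, see Charras and van Eeden (1991). Levit (1980) and Bickel (1981) find second-order terms, corresponding to $S^{-2}$, in the minimax risk on a bounded interval. I use their squared-cosine prior. To my knowledge, neither the criterion of section 4 nor the formula of section 6 has appeared before.

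Several tools are borrowed. Testing by Hellinger affinities is due to Le Cam (1973). The fixed-point choice of a prior follows the idea of Levin's (1976) neutral measure. For unconditional distributions, related priors come from information projections (see Larsson, Ramdas and Ruf (2025)). Writing excess Bayes risk as a Dirichlet form goes back to Brown (1971) and, for discrete data, Johnstone (1984). The length $\ell$ in section 6 resembles the averages by which Fefferman (1983) estimates eigenvalues of Schrödinger operators.

Section 2 describes the model, and section 3 relates wealth to likelihood ratios. Section 4 gives the general criterion, which section 5 applies to Maximum Likelihood. Section 6 contains the main result. Open problems and the conclusion are in sections 7 and 8. The longer proofs are in the appendix.

## 2. The Uncertainty

A coin takes values in a finite set $A$. Its type is a probability distribution on $A$. The set of types $\Theta$ is compact and has at least two elements, and $\theta(r)\ge a>0$ for all $\theta\in\Theta$ and $r\in A$.

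There are $K$ coins, with unobserved types $\boldsymbol\theta\in\Theta^K$. Each is flipped $S\ge1$ times before trade, producing public data $\omega=(\omega_1,\dots,\omega_K)$. In every period $t\ge1$ all coins are flipped again, and $s_t$ is the history of periods $1,\dots,t$. Flips are independent given the types, and $P^{\boldsymbol\theta}$ is their law.

A *belief* assigns to each $\omega$ a probability measure $P(\cdot\mid\omega)$ on paths that is positive on finite histories. For a prior $\Pi$ on $\Theta^K$, let $P^\Pi=\int P^{\boldsymbol\theta}d\Pi$. The *Bayesian belief* with prior $\Pi$ is $P^\Pi(\cdot\mid\omega)$.

A *rule* $g$ maps the data of one coin to a strictly positive distribution on $A$. An agent *follows the rules* $g_1,\dots,g_K$ if
$$P(s_1\mid\omega)=\prod_{k=1}^K g_k(r_k\mid\omega_k),\qquad s_1=(r_1,\dots,r_K).$$
His forecasts for later periods are unrestricted.

For a prior $\pi$ on $\Theta$, the *Bayesian rule* $g^\pi$ is the posterior mean of the type. The *Maximum Likelihood rule* $g^{ML}$ is the type in $\Theta$ that maximizes the likelihood of the coin's data. Ties are resolved by any convex combination of the maximizers that depends only on the outcome counts. A Maximum Likelihood agent follows $g^{ML}$ for every coin.

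### 2.1. The Economy

There are $I$ agents with beliefs $P^1,\dots,P^I$ and a common discount factor $\beta\in(0,1)$. Each maximizes expected discounted utility. The utility $u_i$ is strictly increasing, strictly concave and continuously differentiable, with $u_i'(c)\to\infty$ as $c\to0$. The aggregate dividend lies in $[\underline e,\bar e]\subset(0,\infty)$. Every agent initially owns at least a share $\xi>0$ of each asset.

Markets are dynamically complete, and I work with the Arrow–Debreu form of equilibrium. Given $\omega$, there are state prices $p(s_t)>0$ with $p(s_0)=1$, the goods market clears, and
$$\beta^tP^i(s_t\mid\omega)\,u_i'(c^i(s_t))=u_i'(c^i_0)\,p(s_t).\tag{2.1}$$
Wealth is the value of current and future consumption:
$$w^i_t(s_t)=\frac1{p(s_t)}\sum_{s_\tau\succeq s_t}p(s_\tau)c^i(s_\tau),$$
where the sum is over $s_t$ and its continuations. The budget constraint gives $w_0^i\ge\xi\underline e$.

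I consider a sequence of economies indexed by $K$. The sample size, the set $\Theta$, the dividends and the beliefs may vary with $K$. The objects $A,a,I,\beta,u_i,\underline e,\bar e,\xi$ are fixed.

## 3. Basic Concepts

**Definition 1.** Agent $i$ *vanishes in period 1* if, for every $\varepsilon>0$,
$$\sup_{\boldsymbol\theta\in\Theta^K}P^{\boldsymbol\theta}(w_1^i>\varepsilon)\to0\quad\text{as }K\to\infty.$$
He *vanishes permanently* if the same holds with $\sup_{t\ge1}w^i_t$ in place of $w_1^i$.

The link between wealth and likelihood ratios is well known (Sandroni (2000), Blume and Easley (2006), Massari (2017)). Here the equilibrium changes with $K$, so a uniform version is needed. Let
$$\Lambda^i_t=\frac{P^i(s_t\mid\omega)}{\max_jP^j(s_t\mid\omega)}.$$

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, in every economy of the sequence, in every equilibrium and at every history, $\Lambda_t^i<\delta$ implies $w^i_t<\varepsilon$, and $\Lambda^i_t\ge\varepsilon$ implies $w^i_t\ge\delta$.*

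**Proof:** See Appendix.

**Definition 2.** The *distance of a rule $g$ from Bayes* is
$$H(g)=\min_\pi\sum_{\omega\in A^S}P^\pi(\omega)\,\frac12\sum_{r\in A}\left(\sqrt{g(r\mid\omega)}-\sqrt{g^\pi(r\mid\omega)}\right)^2=1-\max_\pi E^\pi\sqrt{\frac{g(r\mid\omega)}{g^\pi(r\mid\omega)}}.$$

Here $P^\pi$ and $E^\pi$ refer to one coin whose type is drawn from $\pi$. The minimum exists by compactness and continuity. So $H(g)=0$ if and only if $g$ is a Bayesian rule.

## 4. Bayesian Models

Fix an agent with belief $P$ who follows $g_1,\dots,g_K$. Define
$$H_K=\sum_{k=1}^KH(g_k),\qquad L_t^\Pi=\frac{P(s_t\mid\omega)}{P^\Pi(s_t\mid\omega)}.$$

**Proposition 1.**

*(i) There are priors $\pi_k$, each depending only on $g_k$, $S$ and $\Theta$, such that for $\Pi=\pi_1\otimes\dots\otimes\pi_K$ and every $\boldsymbol\theta$,*
$$P^{\boldsymbol\theta}\left(L_1^\Pi>e^{-H_K}\right)\le e^{-H_K/2}.$$

*(ii) There is a prior $\Pi$ on $\Theta^K$ such that, for every $\boldsymbol\theta$,*
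$$P^{\boldsymbol\theta}\Big(\sup_{t\ge1}L_t^\Pi>e^{-H_K/2}\Big)\le e^{-H_K/4}.$$

*(iii) Let $\rho=e^{-H_K/\sqrt a}$. For any beliefs $P^1,\dots,P^I$ there is $\boldsymbol\theta$ such that*
$$P^{\boldsymbol\theta}\left(\frac{P(s_1\mid\omega)}{\max_jP^j(s_1\mid\omega)}\ge\frac{\rho^4}{32I}\right)\ge\frac{\rho^2}8.$$

**Proof:** See Appendix.

Corollary 1 is obtained by combining proposition 1 with lemma 1.

**Corollary 1.** *If $H_K\to\infty$, there are Bayesian beliefs such that the agent vanishes permanently in every equilibrium in which another agent holds them. For vanishing in period 1, a prior that makes the types independent suffices. If $H_K\not\to\infty$, the agent does not vanish in period 1 in any equilibrium, whatever the other beliefs are.*

The intuition is that every Bayesian expects to beat a non-Bayesian rule, on average over the types drawn from his own prior. A fixed-point argument selects a prior for which this advantage holds type by type. In Sandroni (2001), symmetry performs this task.

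## 5. Maximum Likelihood Models

Let $\eta=\sum_{r\in A}\max_{\theta\in\Theta}\theta(r)-1$. This number is positive because $\Theta$ has at least two elements.

**Proposition 2.** *$H(g^{ML})\ge a^{3S}\eta^2/(8|A|^2)$.*

**Proof:** Let $m_r=\max_\Theta\theta(r)$, and let $\omega^r$ be the data in which every flip is $r$. Then $g^{ML}(r\mid\omega^r)=m_r$. For any $\pi$,
$$m_r-g^\pi(r\mid\omega^r)\ge a^S\int(m_r-\theta(r))\,d\pi.$$
The right-hand sides add up to $a^S\eta$, so one of them is at least $a^S\eta/|A|$. Now use $P^\pi(\omega^r)\ge a^S$ and $\frac12(\sqrt x-\sqrt y)^2\ge(x-y)^2/8$ for $x,y\in[0,1]$. ■

**Corollary 2.** *Fix $S$ and $\Theta$. There is a prior $\pi$ with the following property. Suppose that some agent is Bayesian and regards the types as independent draws from $\pi$. Then, for every infinite sequence of types and in every equilibrium, the period 1 wealth of a Maximum Likelihood agent converges to zero almost surely as $K\to\infty$. The same holds for any other non-Bayesian rule applied to every coin, with $\pi$ depending on the rule.*

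**Proof:** The bounds in proposition 1(i) are summable in $K$. Apply the Borel–Cantelli lemma and lemma 1. ■

**Remark 1.** Let $\Theta=\{0.5-x,0.5+x\}$, and let $g$ be *neutral*, that is, unchanged when heads and tails are exchanged. For the uniform $\pi$, the expectation $E^\theta\sqrt{g/g^\pi}$ is the same for both types. So the uniform prior can be used in proposition 1(i). If $g$ differs from $g^\pi$ by more than $\delta$ at some data, this expectation is also at most $1-a^S\delta^2/8$. The proof of proposition 1(i) then gives proposition 4 of Sandroni (2001).

## 6. Many Coins and Large Samples

In this section coins have two sides. A type is the probability of heads, so $\Theta$ is a compact subset of $[a,1-a]$ with at least two points. Let $\hat\theta$ be the Maximum Likelihood forecast of heads, and let $d(y)$ be the distance from $y$ to $\Theta$.

Two quantities determine the result. The first is the mean squared error of Maximum Likelihood at its most favorable type:
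$$R=\min_{\theta\in\Theta}E^\theta(\hat\theta-\theta)^2.$$
The second is the length of the longest interval that $\Theta$ nearly fills:
$$\ell=\max\left\{|J|:\ J\subset[0,1]\text{ is an interval and }\ |J|\int_Jd(y)^2\,dy\le S^{-2}\right\}.$$
An interval of length $S^{-1/2}$ that meets $\Theta$ always qualifies, so $S^{-1/2}\le\ell\le1$. The *critical number of coins* is
$$K^*=\max\left\{S^2\ell^2,\ 1/R\right\}.$$

### 6.1. Main Results

**Proposition 3.** *There is a constant $C$, depending only on $a$, such that for every $S\ge1$ and every compact $\Theta\subset[a,1-a]$ with at least two points,*
$$\frac1{CK^*}\le H(g^{ML})\le\frac C{K^*}.$$

**Proof:** See Appendix.

Since $H_K=KH(g^{ML})$ for a Maximum Likelihood agent, corollary 1 gives the threshold.

**Corollary 3.** *Let coins have two sides. If $K/K^*\to\infty$, a Maximum Likelihood agent vanishes permanently in the presence of a suitable Bayesian agent. Otherwise he does not vanish in period 1, whatever the beliefs of the other agents.*

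The two terms in $K^*$ correspond to two ways in which Maximum Likelihood can resemble Bayes. Near a well-isolated type, it almost always reports that type, as would a Bayesian who is certain of it. This gives the term $R$. On an interval of length $\ell$ that is nearly filled with types, it is close to the empirical frequency, as is a Bayesian with a smooth prior on that interval. Their forecasts differ by about $1/(S\ell)$. The difficult half of proposition 3 is that no prior imitates Maximum Likelihood substantially better than these two.

For $\gamma\ge1$, construct a Cantor set $\Theta_\gamma$ as follows. Start from $[1/4,3/4]$ and, at every stage, remove from each remaining interval of length $r$ its open middle part of length $r^\gamma/3$. The case $\gamma=1$ is the middle-thirds set.

**Corollary 4.** *Up to factors bounded away from zero and infinity as $S$ varies, the critical number of coins is*

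*(a) $\sqrt S\,(1-4x^2)^{-S/2}$ if $\Theta=\{0.5-x,0.5+x\}$ with $0<x<0.5$;*

*(b) $S^2$ if $\Theta$ is a nondegenerate closed interval in $(0,1)$;*

*(c) $S^{\,2-4/(1+3\gamma)}$ if $\Theta=\Theta_\gamma$.*

**Proof:** See Appendix.

**Remark 2.** With ties resolved at $0.5$, part (a) and remark 1 give the exact range of Sandroni's theorem. The Uniform Bayesian makes Maximum Likelihood vanish in period 1 if and only if $KS^{-1/2}(1-4x^2)^{S/2}\to\infty$. With two types, a sample of order $\log K$ therefore protects Maximum Likelihood. With an interval of types, the sample must be at least of order $\sqrt K$.

## 7. Extensions

Proposition 1 holds for any finite number of sides, but I have determined the order of $H(g^{ML})$ only for two. The proof uses the ordering of types on a line. The general case remains open.

The priors in proposition 1 are not explicit, and they depend on $S$, $\Theta$ and the rival's forecasts. It would be useful to have simple priors that attain the threshold. Also, the negative half of corollary 3 provides one profile of types, which may vary with $K$. It does not say that Maximum Likelihood retains wealth at every profile.

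## 8. Conclusion

In the economies studied here, an agent who forecasts coin by coin can be eliminated for all types exactly when his total distance from Bayes diverges. Whenever this can be done, a Bayesian can do it. Maximum Likelihood is always at a positive distance. For two-sided coins, the number of coins needed to expose this distance is at least of the order of the sample size, and its exact order is $\max\{S^2\ell^2,1/R\}$.

## 9. Appendix

I write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

**Proof of lemma 1:** Constants here depend only on the objects fixed in section 2.1. Let $z_j(s_t)=\beta^tP^j(s_t\mid\omega)/u_j'(c_0^j)$. By (2.1), $p=z_ju_j'(c^j)$ for every $j$. Every agent consumes at most $\bar e$, and some agent consumes at least $\underline e/I$. Hence $p\asymp\max_jz_j$.

The sum of $z_j$ over $s_t$ and its continuations is $z_j(s_t)/(1-\beta)$. So the corresponding sum of prices is at most $Bp(s_t)$, for a constant $B$. Fix $\zeta>0$. At histories where $c^i>\zeta$ we have $p\le u_i'(\zeta)z_i$. Splitting the sum that defines wealth accordingly,
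$$w^i_t\le B\zeta+\frac{\bar e\,u_i'(\zeta)}{(1-\beta)\,u_i'(c^i_t)}.\tag{9.1}$$

Take $t=0$ and $\zeta=\xi\underline e/(2B)$. Then (9.1) bounds $u_i'(c_0^i)$ from above, and it is at least $u_i'(\bar e)$. Thus $z_j\asymp\beta^tP^j$ for all $j$, and
$$u_i'(c_t^i)=p/z_i\asymp1/\Lambda_t^i.$$
The first claim now follows from (9.1) with $\zeta$ small. The second follows from $w_t^i\ge c^i_t$ and $u_i'(0+)=\infty$. ■

The next proof uses the inequality of Fan (1972). *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\psi:X\times X\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then some $x^*\in X$ satisfies $\psi(x^*,y)\le\sup_x\psi(x,x)$ for all $y\in X$.* Below, $X$ is a space of priors with the weak topology.

**Proof of proposition 1:**

(i) Let $\psi(\pi,\nu)=E^\nu\sqrt{g_k/g^\pi}$. It is continuous in $\pi$ and affine in $\nu$, and $\psi(\pi,\pi)\le1-H(g_k)$. Fan's inequality gives $\pi_k$ such that
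$$E^\theta\sqrt{g_k/g^{\pi_k}}\le1-H(g_k)\quad\text{for all }\theta\in\Theta.$$
Let $\Pi_0$ be the product of these priors, and let $\phi=(L_1^{\Pi_0})^{1/2}$. By independence, $E^{\boldsymbol\theta}\phi\le e^{-H_K}$ for every $\boldsymbol\theta$. Markov's inequality gives (i).

(ii) Let $\Pi$ be any prior on $\Theta^K$. Then $E^\Pi\phi\le e^{-H_K}$, and
$$E^\Pi\left[L_1^\Pi/\phi\right]=\sum_\omega P^\Pi(\omega)\sum_{s_1}\sqrt{P(s_1\mid\omega)P^{\Pi_0}(s_1\mid\omega)}\le1.$$
By Cauchy–Schwarz, $E^\Pi(L_1^\Pi)^{1/2}\le e^{-H_K/2}$. Under $P^\Pi$, the process $(L_t^\Pi)^{1/2}$ is a nonnegative supermartingale. Define
$$\psi(\Pi,\nu)=P^\nu\Big(\sup_{t\ge1}L_t^\Pi>e^{-H_K/2}\Big).$$
The maximal inequality gives $\psi(\Pi,\Pi)\le e^{-H_K/4}$.

The function $\psi$ is affine in $\nu$. At each finite history, $L_t^\Pi$ is continuous in $\Pi$. So the probability of exceeding the bound by a finite date is lower semicontinuous in $\Pi$, and so is $\psi$, the supremum of these probabilities. Apply Fan's inequality and let $\nu$ be a point mass.

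(iii) Let $\Pi$ be the product of priors that attain the minima defining $H(g_k)$. Bayesian forecasts are at least $a$, so $1-H(g_k)\ge\sqrt a$. Hence
$$E^\Pi(L_1^\Pi)^{1/2}=\prod_k(1-H(g_k))\ge\rho,\qquad E^\Pi L_1^\Pi=1.$$
By the Paley–Zygmund inequality, $L_1^\Pi\ge\rho^2/4$ with $P^\Pi$-probability at least $\rho^2/4$.

Each ratio $P^j(s_1\mid\omega)/P^\Pi(s_1\mid\omega)$ has mean one. So the largest exceeds $8I/\rho^2$ with probability at most $\rho^2/8$. The event in (iii) therefore has $P^\Pi$-probability at least $\rho^2/8$. It has at least this probability under some $P^{\boldsymbol\theta}$. ■

**Proof of proposition 3:** Constants depend only on $a$, and "$S$ large" means larger than such a constant.

*Step 1. Preliminaries.* Let $\sigma=S^{-1/2}$ and $x_n=n/S$. Let $p_\theta(n)$ be the binomial probability of $n$ heads, and $\hat\theta_n$ the Maximum Likelihood forecast after $n$ heads. Let $\lambda(\theta)=\log(\theta/(1-\theta))$. Then $\lambda'\ge4$, and $\lambda'\lesssim1$ on $[a/2,1-a/2]$. A *gap* is a bounded component of $\mathbb R\setminus\Theta$.

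The likelihood is strictly unimodal with peak at $x_n$. Its maximizers on $\Theta$ minimize the Bernoulli relative entropy $\mathrm{KL}(x_n\|\theta)$, and
$$2(x-\theta)^2\le\mathrm{KL}(x\|\theta)\le\frac{(x-\theta)^2}{a(1-a)}.$$
These observations give (A) and (B) below, and Stirling's formula gives (C).

**(A)** $\hat\theta_n$ is nondecreasing in $n$, and $|\hat\theta_n-x_n|\lesssim d(x_n)$. For $\theta\in\Theta$, we have $|\hat\theta_n-\theta|\lesssim|x_n-\theta|$. Also, $x_n\ge\theta$ implies $\hat\theta_n\ge\theta$, and $x_n\le\theta$ implies $\hat\theta_n\le\theta$.

**(B)** There is a constant $\kappa\in(0,1/2]$ with the following property. Each gap $(b,b')$ of length $h$ contains a point $\tau$, at distance at least $\kappa h$ from both ends, such that $\hat\theta_n=b$ if $b\le x_n<\tau$ and $\hat\theta_n=b'$ if $\tau<x_n\le b'$. I call the least $m$ with $x_m>\tau$ the *index* of the gap.

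**(C)** If $x_n\in[a/2,1-a/2]$ and $\theta\in\Theta$, then $p_\theta(n)\asymp\sigma\exp(-S\,\mathrm{KL}(x_n\|\theta))$.

For a prior $\pi$, let $f_n=\int p_\theta(n)d\pi$, let $q_n$ be the posterior mean, and put
$$e_n=f_n(q_n-\hat\theta_n)^2,\qquad D(\pi)=\sum_{n=0}^Se_n.$$
All forecasts lie in $[a,1-a]$, so $H(g^{ML})\asymp D:=\min_\pi D(\pi)$. I must show that $D\asymp\min\{R,(S\ell)^{-2}\}$.

Point masses give $D\le R$, and (A) gives $R\lesssim1/S$. For bounded $S$ this proves the upper bound. The lower bound then follows from proposition 2, because $\eta$ is the diameter of $\Theta$ and $R\le\eta^2$. From now on $S$ is large.

*Step 2. The upper bound $D\lesssim(S\ell)^{-2}$.* If $\ell<18\sigma$, this follows from $D\lesssim1/S$. Otherwise let $J$ attain the maximum that defines $\ell$.

If $d(y)>\sigma$ at some $y\in J$, then $d\ge d(y)/2$ on a subinterval of $J$ of length $\sigma/2$. This gives $\sigma^2d(y)^2/8\le\sigma^4$. So $d\le3\sigma$ on $J$, and $J\subset[a/2,1-a/2]$.

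Let $\varphi$ be the squared-cosine density on the middle third of $J$, vanishing at its endpoints. Then $\varphi\lesssim1/\ell$ and $\int\varphi'^2/\varphi\lesssim\ell^{-2}$. Let $Ty$ be the smallest point of $\Theta$ nearest to $y$. Take $\pi$ to be the law of $Ty$ when $y$ has density $\varphi$.

For $\theta,z\in[a/2,1-a/2]$ with $|z-\theta|\le3\sigma$,
$$\sum_n\frac{p_z(n)^2}{p_\theta(n)}\left(1+S(x_n-z)^2\right)^2\lesssim1.\tag{9.2}$$
Indeed, $p_z^2/p_\theta=\chi^Sp_{z'}$, where $\chi=1+(z-\theta)^2/(\theta(1-\theta))$ and $z'=z^2/(\theta\chi)$. Here $\chi^S\lesssim1$ and $|z'-z|\lesssim\sigma$, so (9.2) follows from the fourth moment of the binomial.

Put $N_n(z)=(z-x_n)p_z(n)$. Then
$$N_n(z)=-\frac{z(1-z)}S\,\partial_zp_z(n),\qquad N_n'(z)=p_z(n)\left(1-\frac{S(x_n-z)^2}{z(1-z)}\right).$$
Since $f_n(q_n-x_n)=\int N_n(Ty)\varphi(y)dy$, integration by parts gives
$$f_n(q_n-x_n)=\int\left[\int_y^{Ty}N_n'(z)dz+\frac{p_y(n)}S\,\frac{(y(1-y)\varphi(y))'}{\varphi(y)}\right]\varphi(y)\,dy.$$
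Apply Cauchy–Schwarz with $f_n=\int p_{Ty}(n)\varphi(y)dy$, sum over $n$, and use (9.2):
$$\sum_nf_n(q_n-x_n)^2\lesssim\int d^2\varphi+S^{-2}(1+\ell^{-2})\lesssim(S\ell)^{-2}.$$

By (A), it remains to bound $\sum_nf_nd(x_n)^2$. If $x_n\notin J$ and $y$ is in the middle third of $J$, then $|x_n-Ty|\ge\ell/6$. So $d(x_n)^2\le36(x_n-Ty)^4/\ell^2$, and these terms contribute $\lesssim(S\ell)^{-2}$.

If $x_n\in J$, then (C) gives
$$f_n\lesssim\frac\sigma\ell\int e^{-2S(x_n-Ty)^2}dy\lesssim\frac1{S\ell}.$$
Since $d$ is 1-Lipschitz, these terms contribute $\lesssim\ell^{-1}\int_Jd^2+S^{-2}\lesssim(S\ell)^{-2}$. The upper bound is proved.

*Step 3. A Dirichlet form.* For the lower bound, fix any prior $\pi$. For $0\le n\le S+1$, let
$$F_n=\int\theta^n(1-\theta)^{S+1-n}d\pi.$$
Then $f_n=\binom Sn(F_n+F_{n+1})$ and $F_{n+1}/F_n=e^{\lambda(q_n)}$.

Let $\hat G_n=\max_\Theta\theta^n(1-\theta)^{S-n}$. Define $G_0=\hat G_0$ and $G_{n+1}=G_ne^{\lambda(\hat\theta_n)}$. Comparing the maximizers at $n$ and $n+1$,
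$$e^{\lambda(\hat\theta_n)}\le\hat G_{n+1}/\hat G_n\le e^{\lambda(\hat\theta_{n+1})}.$$
The product telescopes, so $1\le\hat G_n/G_n\le e^{\lambda(\hat\theta_n)-\lambda(\hat\theta_0)}\lesssim1$.

Put $\mu_n=\binom SnG_n$ and $v_n=\sqrt{F_n/G_n}$. Since $v_{n+1}/v_n=e^{(\lambda(q_n)-\lambda(\hat\theta_n))/2}$,
$$f_n\asymp\mu_nv_n^2,\qquad e_n\asymp\mu_n(v_{n+1}-v_n)^2.\tag{9.3}$$
Moreover $\mu_n\asymp\max_\Theta p_\theta(n)$. By (C) and the definition of $G_n$,
$$\mu_n\asymp\sigma\ \text{ when }d(x_n)\lesssim\sigma,\qquad\frac{\mu_{n+1}}{\mu_n}=\exp\left(\lambda(\hat\theta_n)-\lambda\Big(\frac{n+1}{S+1}\Big)\right).\tag{9.4}$$

*Step 4. The key inequality.* The next lemma says that a Bayesian forecast cannot closely follow one that rises and then stays flat.

**Lemma 2.** *Fix $B\ge1$ and an integer $M\ge1$. Let $m$ and $k\ge1$ be integers such that $W=\{m-2Mk,\dots,m+2k-1\}$ lies in $\{0,\dots,S\}$. Suppose that $\hat\theta_n=\bar\theta$ for $m\le n<m+2k$, and put*
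$$\Delta_j=\sum_{n=m-jMk}^{m-1}\left(\lambda(\bar\theta)-\lambda(\hat\theta_n)\right),\qquad j=1,2.$$
*If $\Delta_2\le B\min\{\Delta_1,1\}$ and $\mu_n\ge\mu_m/B$ on $W$, then*
$$\sum_{n\in W}e_n\gtrsim f_m\Delta_1^2/k,$$
*with a constant that depends only on $a$, $B$ and $M$.*

*Proof.* By (A), $0\le\Delta_1\le\Delta_2\le B$. Draw $\theta$ from the distribution proportional to $\theta^m(1-\theta)^{S+1-m}\pi(d\theta)$, and let $Y=e^{k(\lambda(\theta)-\lambda(\bar\theta))}$. Write $\rho_j=(v_{m+jk}/v_m)^2$. The definitions of $F$ and $G$ give
$$EY=\rho_1,\quad EY^2=\rho_2,\quad EY^{-M}=e^{\Delta_1}\rho_{-M},\quad EY^{-2M}=e^{\Delta_2}\rho_{-2M}.$$
Let $\varepsilon$ be the largest of the four numbers $|\rho_j-1|$. I claim that $\varepsilon\gtrsim\Delta_1$, and may assume $\varepsilon\le\Delta_1$. With $Z=Y^{-M}-1$,
$$|E(1-Y)|\le\varepsilon,\qquad E(1-Y)^2\le3\varepsilon,$$
$$EZ\ge\Delta_1-e^B\varepsilon,\qquad EZ^2\le e^{\Delta_2}-1+3e^B\varepsilon\lesssim\Delta_1.$$
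Bernoulli's inequality $1-Y^M\le M(1-Y)$ gives $Z\le M(1-Y)(1+Z)$. Taking expectations and using Cauchy–Schwarz,
$$\Delta_1\lesssim\varepsilon+\sqrt{\varepsilon\Delta_1}\le2\sqrt{\varepsilon\Delta_1}.$$
This proves the claim. Since $\Delta_1\le B$, it follows that $|v_{m+jk}-v_m|\gtrsim v_m\Delta_1$ for one of the four values of $j$. By Cauchy–Schwarz, $\sum_W(v_{n+1}-v_n)^2\gtrsim v_m^2\Delta_1^2/k$. Now apply (9.3). □

*Step 5. Gaps.* Let $B_0=6/\kappa$. Every gap $(b,b')$ with length $h\ge B_0/S$ and index $m$ satisfies
$$\sum_{x_n\in[b,b']}e_n\gtrsim f_m\min\{Sh^3,h\}.\tag{9.5}$$

To see this, take $M=1$ and $k=2+\lfloor(\kappa/8)\min\{Sh,1/h\}\rfloor$. Then $k\asymp\min\{Sh,1/h\}$ and $2k\le\kappa Sh$. By (B), $x_n\in[b,b']$ throughout $W$. On $W$, the forecast is $b'$ for $n\ge m$ and $b$ for $n\le m-2$. Thus $\Delta_1\asymp\Delta_2\asymp kh\lesssim1$.

By (9.4), $|\log(\mu_{n+1}/\mu_n)|\lesssim h$ on $W$, so $\mu_n\asymp\mu_m$ there. Lemma 2 gives the lower bound $f_mkh^2$, which is (9.5).

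*Step 6. Clusters.* Cut $\Theta$ at all gaps longer than $\sigma$, and call the finitely many pieces *clusters*. Let $\mathcal C$ be a cluster with convex hull $[b_0,b_1]$ and length $L=b_1-b_0$. Call it *short* if $L\le\kappa\sigma/32$, and *long* otherwise. Let $m=\lceil Sb_1\rceil$. I claim that
$$\sum_{n\in W}e_n\gtrsim f_m\sqrt S\,\min\{L,\sigma\}^2\tag{9.6}$$
for a set $W$ of indices with $|x_n-b_1|\lesssim\sigma$.

Take $k=\lfloor\kappa\sqrt S/8\rfloor$. By (A) and (B), $\hat\theta_n=b_1$ for $m\le n<m+2k$. For any constant $M$, (9.4) gives $\mu_n\asymp\sigma$ on the window of lemma 2.

If $\mathcal C$ is short, take $M=1$. For $m-2k\le n<m$ we have $b_0-\kappa\sigma<x_n<b_1$. So $\hat\theta_n\in[b_0,b_1]$, and $\hat\theta_n=b_0$ whenever $x_n\le b_0$. At most $SL+1\le k/2$ of these indices have $x_n>b_0$. Hence $\Delta_1\asymp\Delta_2\asymp kL\lesssim1$.

If $\mathcal C$ is long, take $M=\lceil64/\kappa\rceil$, so that $Mk/S\ge4\sigma$. Gaps inside $\mathcal C$ have length at most $\sigma$, so $\mathcal C$ contains a point $\theta'$ with $\kappa\sigma/32\le b_1-\theta'\le2\sigma$. At least $\sqrt S$ indices in $[m-Mk,m)$ have $x_n\le b_1-2\sigma$, and hence $\hat\theta_n\le\theta'$. So $\Delta_1\gtrsim1$, while (A) gives $\Delta_2\lesssim1$.

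In both cases lemma 2 yields (9.6). Clusters are more than $\sigma$ apart, so each $n$ belongs to a bounded number of these windows.

*Step 7. Short clusters.* Let $\mathcal C$ be short and $\theta\in\mathcal C$. Between the points $\tau$ of the gaps adjacent to $\mathcal C$, we have $|\hat\theta_n-\theta|\le L$. If there is no gap on one side, this bound holds on that whole side.

Consider an adjacent gap, with length $h>\sigma$ and index $m'$. The indices at or beyond its point $\tau$ are reached by starting at $m'-1$ and moving away from $\theta$. We have
$$\frac{p_\theta(n+1)}{p_\theta(n)}=\exp\left(\lambda(\theta)-\lambda\Big(\frac{n+1}{S+1}\Big)\right).$$
By (B) and $\lambda'\ge4$, each such move multiplies $p_\theta$ by at most $e^{-2\kappa h}$. After $j$ moves, (A) gives $|\hat\theta_n-\theta|\lesssim h+j/S$. These indices therefore contribute to $E^\theta(\hat\theta-\theta)^2$ at most a constant times
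$$p_\theta(m')\sum_{j\ge0}e^{-2\kappa hj}(h+j/S)^2\lesssim p_\theta(m')\left(h+S^{-2}h^{-3}\right)\lesssim h\,p_\theta(m').$$
Integrating over $\mathcal C$,
$$R\,\pi(\mathcal C)\lesssim L^2\pi(\mathcal C)+\sum_{\text{adjacent gaps}}h\,f_{m'}.$$
By (C), $f_m\gtrsim\sigma\pi(\mathcal C)$ for the index $m$ of step 6. So (9.6) controls the first term, and (9.5) controls the second. Summing over the short clusters,
$$\pi(\text{short clusters})\lesssim D(\pi)/R.\tag{9.7}$$

*Step 8. Long clusters.* For a block $U$ of consecutive indices, let $V(U)=\sum_{n\in U}(v_{n+1}-v_n)^2$. For any $m\in U$, Cauchy–Schwarz gives
$$\sum_Uv_n^2\le2|U|v_m^2+2|U|^2V(U).$$
Call $U$ *good* if $d(x_n)\lesssim\sigma$ on $U$, $|U|\lesssim S\ell$, and $v_m^2\lesssim S\ell\,V(U)$ for some $m\in U$. By (9.3) and (9.4), a good block satisfies
$$\sum_Uf_n\lesssim(S\ell)^2\sum_Ue_n.\tag{9.8}$$
For each long cluster $\mathcal C$, I cover by good blocks the indices with $x_n$ within $\sigma$ of its hull.

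Suppose first that $L\le4B_0\ell$. Let $U$ be the smallest block containing these indices and the window of (9.6). Since $\sigma\le\ell$, we have $|U|\lesssim S\ell$. By (9.6), $v_m^2\lesssim\sqrt S\,V(U)\le S\ell\,V(U)$. So $U$ is good.

Suppose now that $L>4B_0\ell$, so that $B_0\ell<1/4$. Divide the hull into intervals $J$ with lengths in $[2\ell,4\ell]$. By the maximality of $\ell$,
$$\int_Jd^2>\frac1{4S^2\ell}.$$
Gaps shorter than $B_0/S$ contribute at most $B_0^2\ell/S^2\le1/(16S^2\ell)$ to this integral. A gap of length $h$ contributes at most $h^3/12$. So the gaps that meet $J$ and have $h\ge B_0/S$ satisfy
$$\sum Sh^3\gtrsim\frac1{S\ell}.$$
These gaps have length at most $\sigma$. Let $U$ consist of the indices with $x_n$ within $\sigma$ of $J$. Adding (9.5) over these gaps gives $\sum Sh^3v_m^2\lesssim V(U)$, where $m$ is the index of each gap. One of them therefore has $v_m^2\lesssim S\ell\,V(U)$, and $U$ is good.

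Each index lies in a bounded number of the blocks just constructed, because the clusters are more than $\sigma$ apart and the intervals $J$ have length at least $2\sigma$. By (C), each $\theta\in\Theta$ gives probability bounded away from zero to $\{n:|x_n-\theta|\le\sigma\}$. So the total of $f_n$ over the blocks is $\gtrsim\pi(\text{long clusters})$. Adding (9.8),
$$\pi(\text{long clusters})\lesssim(S\ell)^2D(\pi).\tag{9.9}$$

Together, (9.7) and (9.9) give $1\lesssim D(\pi)\,(1/R+S^2\ell^2)$ for every prior $\pi$. This is the lower bound. ■

**Proof of corollary 4:** Constants may now depend on $\Theta$, and it suffices to consider large $S$.

(a) By symmetry, $R$ lies between $4x^2P^\theta(n<S/2)$ and $4x^2P^\theta(n\le S/2)$, where $\theta=0.5+x$. The terms of these binomial tails decrease geometrically away from $S/2$. By (C), both tails are of order
$$\sigma e^{-S\,\mathrm{KL}(0.5\|\theta)}=\sigma(1-4x^2)^{S/2}.$$
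Since $S^2\ell^2\le S^2$, we get $K^*\asymp1/R$.

(b) and (c). In the construction of $\Theta_\gamma$, each interval has between one third and one half of the length of its parent, and its endpoints belong to $\Theta_\gamma$. So, in both cases, every $\theta\in\Theta$ has a point $\theta'\in\Theta$ with $|\theta'-\theta|\asymp\sigma$. By (C), the frequency falls beyond $\theta'$ with probability bounded away from zero. By (A), $|\hat\theta-\theta|\ge|\theta'-\theta|$ on that event. Hence $1/R\lesssim S\le S^2\ell^2$, and $K^*\asymp S^2\ell^2$. For an interval, $\ell\asymp1$, which proves (b).

For (c), a construction interval of length $r$ satisfies
$$\int d^2\lesssim\sum_{j\ge0}2^j(2^{-j}r)^{3\gamma}\lesssim r^{3\gamma}.$$
Conversely, let $J\subset[0,1]$ be any interval of length $r$. If its middle third misses $\Theta_\gamma$, then $\int_Jd^2\gtrsim r^3\ge r^{3\gamma}$. Otherwise $J$ contains a construction interval of length at least $r/9$, whose central gap gives $\int_Jd^2\gtrsim r^{3\gamma}$. Therefore $\ell^{1+3\gamma}\asymp S^{-2}$, which proves (c). ■

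## References

[1] Bickel, P. (1981) "Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space is Restricted," *Annals of Statistics*, 9, 1301–1309.

[2] Blume, L. and D. Easley (2006) "If You're so Smart, Why Aren't You Rich? Belief Selection in Complete and Incomplete Markets," *Econometrica*, 74, 929–966.

[3] Brown, L. (1971) "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *Annals of Mathematical Statistics*, 42, 855–903.

[4] Charras, A. and C. van Eeden (1991) "Bayes and Admissibility Properties of Estimators in Truncated Parameter Spaces," *Canadian Journal of Statistics*, 19, 121–134.

[5] Fan, K. (1972) "A Minimax Inequality and Applications," in *Inequalities III*, Academic Press, 103–113.

[6] Fefferman, C. (1983) "The Uncertainty Principle," *Bulletin of the American Mathematical Society*, 9, 129–206.

[7] Johnstone, I. (1984) "Admissibility, Difference Equations and Recurrence in Estimating a Poisson Mean," *Annals of Statistics*, 12, 1173–1198.

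[8] Komaki, F. (2011) "Bayesian Predictive Densities Based on Latent Information Priors," *Journal of Statistical Planning and Inference*, 141, 3705–3715.

[9] Larsson, M., A. Ramdas and J. Ruf (2025) "The Numeraire E-variable and Reverse Information Projection," *Annals of Statistics*, 53; arXiv:2402.18810.

[10] Le Cam, L. (1973) "Convergence of Estimates under Dimensionality Restrictions," *Annals of Statistics*, 1, 38–53.

[11] Levin, L. (1976) "Uniform Tests of Randomness," *Soviet Mathematics Doklady*, 17, 337–340.

[12] Levit, B. (1980) "On Asymptotic Minimax Estimates of the Second Order," *Theory of Probability and its Applications*, 25, 552–568.

[13] Massari, F. (2017) "Markets with Heterogeneous Beliefs: A Necessary and Sufficient Condition for a Trader to Vanish," *Journal of Economic Dynamics and Control*, 78, 190–205.

[14] Sandroni, A. (2000) "Do Markets Favor Agents Able to Make Accurate Predictions?" *Econometrica*, 68, 1303–1341.

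[15] Sandroni, A. (2001) "Markets Favor Bayesian Estimators over Maximum Likelihood Estimators," mimeo, University of Rochester and Northwestern University.
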